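\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\one}{\mathbf{1}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bth}{{\boldsymbol\theta}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\tree}{\mathbb{T}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\ugr}{\overline{\Lambda}^{\mathrm{g}}}
\newcommand{\unigr}{\Lambda^{\mathrm{ug}}}
\newcommand{\br}{\Lambda^{\mathrm{b}}}
\newcommand{\rbr}{\Lambda^{\mathrm{r}}}

\title{A sharp phase transition for estimating the optimum of an Ornstein--Uhlenbeck diffusion on a tree, with known or unknown selection strength}
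\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Ornstein--Uhlenbeck process on a phylogeny is a standard model for a trait under stabilizing selection. When the selection strength $\alpha$ is known, An\'e, Ho and Roch showed that the maximum likelihood estimator (MLE) of the optimum $\mu$ is not $\sqrt n$-consistent if the growth of the tree exceeds $2\alpha$, and is $\sqrt n$-consistent if a larger quantity, the uniform growth, is below $2\alpha$. We close the gap between these conditions. For every sequence of ultrametric trees we identify the exact threshold, and we give a necessary and sufficient condition that also decides the critical case. We then prove that the same transition holds for the joint MLE, with all parameters unknown and no assumption on the trees. This follows from a finite-sample bound with universal constants: not knowing the covariance parameters multiplies the squared error, in probability, by at most a constant times $1+\log(n/n^{\mathrm{eff}})$, where $n$ is the number of tips and $n^{\mathrm{eff}}$ is the effective sample size. The joint MLE does lose this factor on some trees. In mean squared error, the same factor is the optimal worst-case price of adaptation among all estimators.

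\paragraph{Keywords} Ornstein--Uhlenbeck, phylogenetics, phase transition, maximum likelihood, adaptive estimation.
\end{abstract}

\section{Introduction}

Related species have correlated traits, so a sample of $n$ species may carry much less information than $n$ independent measurements. The Ornstein--Uhlenbeck (OU) model \cite{Hansen} describes this correlation by a diffusion running along a known phylogeny. Its parameters are an optimum $\mu$, a selection strength $\alpha$ and a stationary variance $\gamma$. Only the values at the tips are observed.

Ho and An\'e \cite{HA} proved that $\mu$ cannot be estimated consistently on trees of bounded height. For unbounded height and known $\alpha$, An\'e, Ho and Roch \cite{AHR} characterized the consistency of the MLE of $\mu$ and found a phase transition in its rate. The MLE is not $\sqrt n$-consistent if the upper growth $\ugr$ of the trees exceeds $2\alpha$, and it is $\sqrt n$-consistent if their uniform growth $\unigr$ is less than $2\alpha$.

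Two questions remain. First, these conditions do not locate the transition: the interval $[\ugr,\unigr]$ can be long, and one large young clade is enough to make $\unigr$ infinite. Second, in practice all three parameters are fitted together. The plug-in analysis in \cite[Section 4.5]{AHR} needs a $\sqrt n$-consistent estimator of $\alpha$, which is constructed there under a condition on the node ages. On a general tree $\alpha$ may not be estimable at all, although the optimal weights of the tips depend on it strongly.

\paragraph{Main results}
We answer both questions for arbitrary ultrametric trees. The transition occurs when $2\alpha$ crosses a \emph{reversed branching number} $\rbr\in[\ugr,\unigr]$, and it is the same for the MLE given $\alpha$ and for the joint MLE (Theorem~\ref{thm:main}). Two finite-sample results lie behind this. Theorem~\ref{thm:oracle} determines the variance of the MLE given $\alpha$ within a factor of $8$. Theorem~\ref{thm:joint}, which takes most of the work, compares the joint MLE with it on every tree. The comparison loses a logarithmic factor, which is bounded whenever the MLE given $\alpha$ is $\sqrt n$-consistent. Theorem~\ref{thm:price} shows that this factor cannot be improved. The results are stated in Section~\ref{sec:def} and proved in Sections~\ref{sec:known}--\ref{sec:price}.

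\paragraph{Related work}
The closest work is \cite{AHR}, whose integral formula for the variance we use. Bounding the energy of a flow through the max-flow min-cut theorem is a method of Lyons \cite{Lyons}, also used in \cite{AHR}. What changes here is the normalization of the cutsets. The effective sample size $\one^\top V^{-1}\one$ appears in \cite{Ane}, and in metric geometry under the name of magnitude \cite{Leinster,Meckes}. Phase transitions for tree-free estimators on random trees were obtained by Bartoszek and Sagitov \cite{BS} and by Adamczak and Mi{\l}o\'s \cite{AM}. For the resistance of critically weighted random trees, see \cite{ABL,CHL}. Later consistency criteria on general trees \cite{FR,HD,Vu} concern the ancestral state rather than the optimum.

Our analysis of the joint MLE uses pairwise contrasts as in \cite{HA}, and follows the classical scheme of controlling likelihood ratios by metric entropy \cite{LeCam,WS}. The main step is an entropy bound that does not depend on the tree. Theorem~\ref{thm:price} adapts Lepski's selection rule \cite{Lepski} and the constrained risk argument of Brown and Low \cite{BL}.

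\section{Definitions and statements of results}\label{sec:def}

Throughout, $C$ and $c$ are positive universal constants whose values may change.

\subsection{Model}

Let $\tree$ be a known rooted ultrametric tree with positive edge lengths, leaves $1,\dots,n$ with $n\ge2$, and height $T$. Edges are viewed as continua of points. The \emph{age} $T(x)$ of a point $x$ is its distance to the leaves below it, and $d_{ij}$ is the distance between leaves $i$ and $j$. Put $V_\beta=(e^{-\beta d_{ij}})_{i,j}$ for $0<\beta<\infty$, and $V_\infty=I$. The OU process started from stationarity at the root has tip values
\[
\bY\sim\cN(\mu\one,\gamma V_\alpha),\qquad \mu\in\mathbb R,\quad \alpha,\gamma\in(0,\infty).
\]

\paragraph{Parameter estimators}
For $\beta\in(0,\infty]$ let
\[
v(\beta)=(\one^\top V_\beta^{-1}\one)^{-1},\qquad \bth_\beta=v(\beta)V_\beta^{-1}\one,\qquad \hat\mu_\beta=\bth_\beta^\top\bY .
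\]
The estimator studied in \cite{AHR} is $\hat\mu_\alpha\sim\cN(\mu,\gamma v(\alpha))$. We call it the \emph{oracle MLE}, and we call $n^{\mathrm{eff}}=1/v(\alpha)$ the effective sample size.

Fix a closed subset $A$ of $(0,\infty]$ containing $\alpha$, and let $\bar\alpha=\max A$. The \emph{joint MLE} $(\hat\mu,\hat\alpha,\hat\gamma)$ maximizes the likelihood over $\mathbb R\times A\times(0,\infty)$, with ties broken in favor of the largest $\hat\alpha$. It exists almost surely (Section~\ref{sec:contrasts}). The choice $A=(0,\infty]$ gives the unconstrained MLE.

\subsection{Asymptotic setting}

A \emph{tree sequence} is any sequence $(\tree_k)_k$ of such trees with $n_k\to\infty$. The parameters and the set $A$ do not depend on $k$. Quantities attached to $\tree_k$ carry the index $k$, which we often drop. An estimator is $\sqrt{n_k}$-consistent if its error is $O_p(n_k^{-1/2})$.

\paragraph{Growth}
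A cutset is a finite set of points meeting every path from the root to a leaf. For $\Lambda\ge0$ let
\[
K(\Lambda)=\min_{\pi\text{ cutset}}\ \sum_{x\in\pi}e^{\Lambda T(x)} .
\]
The root and the leaf set are cutsets, so $1\le K(\Lambda)\le e^{\Lambda T}\wedge n$. The branching number of \cite{AHR} compares $K$ with the first of these upper bounds:
$\br=\sup\{\Lambda\geq 0:\inf_k e^{-\Lambda T_k}K_k(\Lambda)>0\}$. We compare it with the second.

\begin{definition}[Reversed branching number]
With $\inf\emptyset=\infty$, let
\[
\rbr=\inf\Big\{\Lambda>0:\ \inf_k K_k(\Lambda)/n_k>0\Big\}.
\]
\end{definition}

Let $n_k(x)$ be the number of leaves below $x$. The upper and uniform growths of \cite{AHR} are
\[
\ugr=\limsup_k\frac{\log n_k}{T_k},\qquad
\unigr=\lim_{M\to\infty}\ \sup_{k,\,x\in\tree_k}\frac{\log n_k(x)}{T_k(x)\vee M}.
\]
If $T_k\to\infty$, then $\ugr\le\rbr\le\unigr$. The first inequality follows from $K\le e^{\Lambda T}$. For the second, if $\Lambda>\unigr$ there is $M$ such that $n_k(x)\le e^{\Lambda(M+T_k(x))}$ for all $k$ and $x$. Summing over a cutset gives $K_k(\Lambda)\ge e^{-\Lambda M}n_k$. Both inequalities can be strict.

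\begin{example}[A two-level tree with a young clade]\label{ex:two}
Let $0<\Lambda_0<\Lambda_1$. As in \cite[Example 3]{AHR}, take a root of age $2k$ with $D_0=\lceil e^{\Lambda_0k}\rceil$ children of age $k$, each carrying $D_1=\lceil e^{\Lambda_1k}\rceil$ leaves. Then $K_k(\Lambda)=\min\{e^{2\Lambda k},D_0e^{\Lambda k},D_0D_1\}$. Now give the root one more child, of age $1$, carrying $D_0D_1$ leaves. This doubles $n_k$ and adds at most $e^\Lambda$ to $K_k(\Lambda)$. The resulting sequence has
\[
\ugr=\tfrac12(\Lambda_0+\Lambda_1),\qquad \rbr=\Lambda_1,\qquad \unigr=\infty .
\]
\end{example}

\begin{definition}[Weakly correlated sets]
A set $S$ of leaves is \emph{weakly correlated} if $\sum_{j\in S\setminus\{i\}}e^{-\alpha d_{ij}}\le1$ for every $i\in S$. Let $N(\alpha)$ be the largest size of such a set.
\end{definition}

\subsection{Statement of results}

\begin{thm}[Sharp phase transition]\label{thm:main}
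For every tree sequence and every choice of $A$, the following are equivalent:
\begin{enumerate}
\item[(a)] the oracle MLE $\hat\mu_\alpha$ is $\sqrt{n_k}$-consistent;
\item[(b)] the joint MLE $\hat\mu$ is $\sqrt{n_k}$-consistent;
\item[(c)] $\inf_k N_k(\alpha)/n_k>0$.
\end{enumerate}
These statements hold if $\rbr<2\alpha$, and they fail if $\rbr>2\alpha$.
\end{thm}

In Example~\ref{ex:two}, the criteria of \cite{AHR} leave every $2\alpha\ge(\Lambda_0+\Lambda_1)/2$ undecided, while Theorem~\ref{thm:main} places the transition at $\Lambda_1$. When $\rbr=2\alpha$ both outcomes occur: (c) holds for stars with $n_k=e^{2\alpha T_k}$, and fails for Yule trees (Corollary~\ref{cor:yule}).

\paragraph{Results for known $\alpha$}
The next theorem gives the rate on both sides of the transition.

\begin{thm}[Variance of the oracle MLE]\label{thm:oracle}
On every tree,
\begin{equation}\label{eq:oracle}
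\frac1{4N(\alpha)}\le v(\alpha)\le\frac2{N(\alpha)},\qquad
\frac1{K(2\alpha)}\le v(\alpha)\le\frac{1+\log K(2\alpha)}{K(2\alpha)} .
\end{equation}
Moreover, for every positive $\Lambda\ne2\alpha$,
\begin{equation}\label{eq:offcritical}
v(\alpha)\le\frac{\Lambda\vee2\alpha}{|\Lambda-2\alpha|}\,K(\Lambda)^{-\min\{1,\,2\alpha/\Lambda\}} .
\end{equation}
\end{thm}

The upper bounds on the order of the variance in \cite[Theorems 2 and 3]{AHR} are the cases $\Lambda<\br$ and $\Lambda>\unigr$ of \eqref{eq:offcritical}.

\paragraph{Results for unknown $\alpha$ and $\gamma$}
The constants below depend neither on the tree nor on the parameters.

\begin{thm}[Error of the joint MLE]\label{thm:joint}
Let $\ell=1+\log(v(\alpha)/v(\bar\alpha))$. On every tree, $\hat\mu-\hat\mu_\alpha$ is independent of $\hat\mu_\alpha$, and
\[
\PP\Big[|\hat\mu-\hat\mu_\alpha|\ge z\sqrt{\gamma v(\alpha)\,\ell}\,\Big]\le Cz^{-c}\qquad\text{for all }z\ge1 .
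\]
Furthermore $\ell\le1+\log(nv(\alpha))$, and if $\bar\alpha<\infty$ then $\ell\le1+(\bar\alpha/\alpha-1)\log(1/v(\alpha))$.
\end{thm}

Thus the two estimators always have the same rate up to a factor $\sqrt{\log n}$. The consistency criterion of \cite[Theorem 1]{AHR} also carries over.

\begin{cor}[Consistency of the joint MLE]\label{cor:consistency}
If $\bar\alpha<\infty$, then on every tree sequence $\hat\mu$ is consistent if and only if $\hat\mu_\alpha$ is.
\end{cor}

This is false for the unconstrained MLE, as Example~\ref{ex:inconsistent} shows. Our last theorem says that the logarithm in Theorem~\ref{thm:joint} is needed, even when $nv(\alpha)$ diverges arbitrarily slowly.

\begin{thm}[The price of not knowing $\alpha$]\label{thm:price}
\leavevmode
\begin{enumerate}
\item On every tree there is an estimator $\tilde\mu$, depending only on $\tree$ and $\bY$, such that for all $\mu,\alpha,\gamma$,
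\[
\EE(\tilde\mu-\mu)^2\le C\gamma v(\alpha)\big[1+\log(nv(\alpha))\big].
\]
\item Fix $\mu,\alpha,\gamma$ and integers $\omega_k\to\infty$ with $\omega_k\le\sqrt k$. There is a tree sequence with $n_kv_k(\alpha)\sim\omega_k$ and $n_kv_k(2\alpha)\to1$ on which the following hold.
\begin{enumerate}
\item If $2\alpha\in A$, then $\liminf_k\PP\big[|\hat\mu-\mu|\ge c\sqrt{\gamma v_k(\alpha)\log\omega_k}\,\big]>0$.
\item Let $\tilde\mu_k$ be any estimators whose mean squared error at strength $2\alpha$ and variance $\gamma$ is $O(\sqrt{\omega_k}\,v_k(2\alpha))$, uniformly in the optimum. Then at $(\mu,\alpha,\gamma)$,
\[
\EE(\tilde\mu_k-\mu)^2=\Omega\big(v_k(\alpha)\log\omega_k\big).
\]
\end{enumerate}
\end{enumerate}
\end{thm}

Theorem~\ref{thm:joint} is a bound in probability. We do not claim that the joint MLE satisfies the mean squared error bound in part 1.

\subsection{Special cases}

List the ages of the internal vertices as $t_1\le\dots\le t_{n-1}$, counting a vertex with $D$ children $D-1$ times. If these ages are spread out, nothing is lost asymptotically. The hypothesis below is implied by \cite[Assumption 2]{AHR}.

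\begin{prop}[Spread-out ages: efficiency]\label{prop:efficient}
Suppose there are $\kappa>0$ and $0<c_1<c_2<\infty$ such that, for large $k$, at least $\kappa n_k$ of the ages are at most $c_1$ and at least $\kappa n_k$ are at least $c_2$. Then $(\hat\mu-\mu)/\sqrt{\gamma v_k(\alpha)}$ converges in law to $\cN(0,1)$.
\end{prop}

\begin{cor}[Yule model]\label{cor:yule}
Let $\tree_k$ be a single pure-birth tree of rate $\lambda$, stopped at times $T_k\to\infty$. For almost every realization, $\rbr=\lambda$, the conclusion of Proposition~\ref{prop:efficient} holds, and
\[
v_k(\alpha)=
\begin{cases}
\Theta(n_k^{-1}),&\lambda<2\alpha,\\
\Theta(n_k^{-1}\log n_k),&\lambda=2\alpha,\\
\Theta(n_k^{-2\alpha/\lambda}),&\lambda>2\alpha.
\end{cases}
\]
\end{cor}

These are the orders found in \cite{BS} for the sample mean, averaged over the tree. Compared with \cite[Corollary 3]{AHR}, the result covers the joint MLE and the critical case, and has no $\epsilon$ in the exponent.

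\section{Application to the design of comparative studies}\label{sec:app}

The quantity $K(\Lambda)$ can be computed in one pass from the leaves. Put $K_x=1$ at each leaf and
\begin{equation}\label{eq:recursion}
K_x=\min\Big\{e^{\Lambda T(x)},\ \sum_{y\text{ child of }x}K_y\Big\}
\end{equation}
at each internal vertex. Then $K(\Lambda)$ is the value at the root.

For $\Lambda=2\alpha$, the internal vertices of a minimizing cutset mark clades that are saturated. Adding any number of species below these vertices leaves the cutset intact. By \eqref{eq:oracle}, it therefore reduces the oracle variance by a factor of at most $1+\log K(2\alpha)$. This is a clade-by-clade form of the sampling advice in \cite[Section 3]{AHR}, and it needs no model for the tree. Corollary~\ref{cor:consistency} and Example~\ref{ex:inconsistent} also give a reason to impose a finite upper limit on $\alpha$ when fitting the model.

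\section{Proofs of results for known $\alpha$}\label{sec:known}

\subsection{Variance of linear estimators}

For a finite ultrametric space, $V_\beta$ is positive definite and $V_\beta^{-1}\one$ has positive entries \cite[Proposition 2.4.18]{Leinster}. So $\bth_\beta$ is a probability vector. It satisfies $V_\beta\bth_\beta=v(\beta)\one$, and it minimizes $\ba^\top V_\beta\ba$ subject to $\ba^\top\one=1$, the minimum being $v(\beta)$.

For $\ba\in\mathbb R^n$, let $\ba(x)$ be the sum of the entries of $\ba$ over the leaves below $x$. Put
\[
w_\beta(s)=2\beta e^{-2\beta s},\qquad
q_\ba(s)=\sum_{i,j:\,d_{ij}\le2s}a_ia_j=\sum_{x:\,T(x)=s\wedge T}\ba(x)^2 .
\]
Since $e^{-\beta d}=\int_{d/2}^\infty w_\beta$, we obtain the formula of \cite[Corollary 5]{AHR} in the form
\begin{equation}\label{eq:integral}
\ba^\top V_\beta\ba=\int_0^\infty w_\beta(s)\,q_\ba(s)\,ds,\qquad 0<\beta<\infty .
\end{equation}

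\begin{lemma}[Dependence on the strength]\label{lem:mono}
The function $v$ is continuous and non-increasing on $(0,\infty]$, with $v(0+)=1$ and $v(\infty)=1/n$. For $\beta\le\beta'$,
\begin{equation}\label{eq:increment}
\bth_\beta^\top V_{\beta'}\bth_\beta\le v(\beta),\qquad
(\bth_\beta-\bth_{\beta'})^\top V_{\beta'}(\bth_\beta-\bth_{\beta'})\le v(\beta)-v(\beta').
\end{equation}
If $\beta'<\infty$, then also $v(\beta')\ge v(\beta)^{\beta'/\beta}$.
\end{lemma}

\begin{proof}
The entries of $V_\beta$ are continuous and non-increasing in $\beta$, and lie in $[e^{-2\beta T},1]$. As $\bth_\beta$ is a probability vector, this gives the first inequality in \eqref{eq:increment} and the claims before it. The left side of the second inequality equals $\bth_\beta^\top V_{\beta'}\bth_\beta-v(\beta')$. Finally, by Jensen's inequality,
$v(\beta')\ge(\bth_{\beta'}^\top V_\beta\bth_{\beta'})^{\beta'/\beta}\ge v(\beta)^{\beta'/\beta}$.
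\end{proof}

\subsection{Proof of Theorem~\ref{thm:oracle}}

\begin{proof}
Write $v=v(\alpha)$ and $\bth=\bth_\alpha$. Uniform weights on a weakly correlated set $S$ give $v\le2/|S|$.

For the converse we use the usual sampling and deletion argument. From $V_\alpha\bth=v\one$ we have $\theta_i\le v$. Select each leaf $i$ independently with probability $\theta_i/(2v)$. Given that $i$ is selected, the sum of $e^{-\alpha d_{ij}}$ over the other selected leaves has mean at most $1/2$, so it exceeds $1$ with probability at most $1/2$. Delete the leaves for which this happens. The remaining set is weakly correlated and has expected size at least $1/(4v)$.

Next let $\pi$ attain $K(2\alpha)$. Each leaf lies below exactly one point of $\pi$. Discarding pairs of leaves below different points and using Cauchy--Schwarz,
\[
v\ge\sum_{x\in\pi}e^{-2\alpha T(x)}\bth(x)^2\ge\frac1{K(2\alpha)}.
\]

For the remaining bounds, fix $\Lambda>0$ and put $K=K(\Lambda)$. Send a unit mass down from the root, dividing it among the children $y$ of each vertex in proportion to the numbers $K_y$ of \eqref{eq:recursion}. By induction, the resulting probability vector $\ba$ has $\ba(x)\le K_x/K$ at every vertex. Hence $\ba(x)\le e^{\Lambda T(x)}/K$ at every point, and $q_\ba(s)\le\min\{1,e^{\Lambda s}/K\}$. By \eqref{eq:integral},
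\[
v\le\frac{2\alpha}K\int_0^{(\log K)/\Lambda}e^{(\Lambda-2\alpha)s}\,ds+K^{-2\alpha/\Lambda}.
\]
For $\Lambda=2\alpha$ the right side is $(1+\log K)/K$. Otherwise it is $(\Lambda K^{-2\alpha/\Lambda}-2\alpha K^{-1})/(\Lambda-2\alpha)$, which gives \eqref{eq:offcritical}.
\end{proof}

\section{Convergence rate of the joint MLE}\label{sec:joint}

We cannot expect $\hat\alpha$ to be close to $\alpha$. Instead we use \eqref{eq:increment}: a model with strength $\beta\ge\alpha$ predicts that $\hat\mu_\beta-\hat\mu_\alpha$ is small, so it should not fit data for which this difference is large. To apply this at $\beta=\hat\alpha$, we need a change of measure that is uniform over all parameter values.

The joint MLE is equivariant under shifts and rescalings of $\bY$, so we take $\mu=0$ and $\gamma=1$. We write $\preceq$ for the positive semidefinite order and $\|\cdot\|$ for the Frobenius norm.

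\subsection{Contrasts and the likelihood}\label{sec:contrasts}

Let $m=n-1$, and let the rows of the $m\times n$ matrix $H$ be an orthonormal basis of $\one^\perp$. Put
\[
\bZ=H\bY,\qquad \Sigma(\beta,g)=gHV_\beta H^\top,\qquad \cM=\{\Sigma(\beta,g):0<\beta\le\infty,\ g>0\}.
\]
Let $p_\Sigma$ be the density of $\cN(0,\Sigma)$. Write $\Sigma_*=\Sigma(\alpha,1)$, $p_*=p_{\Sigma_*}$ and $\hat\Sigma=\Sigma(\hat\alpha,\hat\gamma)$.

Under parameters $(\mu',\beta,g)$, the variables $\bZ$ and $\hat\mu_\beta$ are independent, because $HV_\beta\bth_\beta=0$. The map $\bY\mapsto(\bZ,\hat\mu_\beta)$ has determinant $\pm n^{-1/2}$. So the likelihood is
\begin{equation}\label{eq:factor}
\frac{p_{\Sigma(\beta,g)}(\bZ)}{\sqrt{2\pi n g v(\beta)}}\exp\Big(-\frac{(\hat\mu_\beta-\mu')^2}{2gv(\beta)}\Big).
\end{equation}
Therefore $\hat\mu=\hat\mu_{\hat\alpha}$, and $(\hat\alpha,\hat\gamma)$ maximizes
\[
\cL(\beta,g)=(gv(\beta))^{-1/2}\,p_{\Sigma(\beta,g)}(\bZ)/p_*(\bZ).
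\]
For fixed $\beta$, the best $g$ is
\begin{equation}\label{eq:gamma}
\hat\gamma_\beta=\frac1n\bZ^\top\Sigma(\beta,1)^{-1}\bZ=\frac1n\max_{0\ne\ba\perp\one}\frac{(\ba^\top\bY)^2}{\ba^\top V_\beta\ba}.
\end{equation}
By \eqref{eq:integral}, $\Sigma(\beta,1)/\beta$ has a positive definite limit as $\beta\to0$. If $\bZ\neq0$, then $\Sigma(\beta,\hat\gamma_\beta)$ also has one, while $\hat\gamma_\beta\to\infty$. So the continuous function $\cL(\beta,\hat\gamma_\beta)$ tends to $0$ as $\beta\to0$, and it attains its maximum on $A$.

Comparing this maximum with $\cL(\alpha,1)$ gives the basic inequality
\begin{equation}\label{eq:basic}
\frac{p_{\hat\Sigma}(\bZ)}{p_*(\bZ)}\ge\Big(\frac{\hat\gamma\,v(\hat\alpha)}{v(\alpha)}\Big)^{1/2}.
\end{equation}
Finally, set
\[
\Delta_\beta=\hat\mu_\beta-\hat\mu_\alpha=(\bth_\beta-\bth_\alpha)^\top H^\top\bZ .
\]
Since $\Delta_{\hat\alpha}$ is a function of $\bZ$, it is independent of $\hat\mu_\alpha$, as claimed in Theorem~\ref{thm:joint}.

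Let $f_\beta(t)=1-e^{-2\beta t}$, with $f_\infty=1$. The next lemma is a variant of the selection of contrasts in \cite{HA}.

\begin{lemma}[Pairing the leaves]\label{lem:pairs}
There are $\lfloor n/2\rfloor$ disjoint pairs of leaves, the $i$th at distance $2s_i$ with $s_i\le t_{2i-1}$, such that the following holds for every $\beta$. Under covariance $V_\beta$, the differences within the pairs are uncorrelated and have variances $2f_\beta(s_i)$.
\end{lemma}

\begin{proof}
Repeatedly remove a closest pair of remaining leaves. By the ultrametric inequality, every other remaining leaf is equidistant from the two. So their difference is uncorrelated with all later differences. The equivalence relation $d\le2t_{2i-1}$ has at most $n-2i+1$ classes, and $n-2i+2$ leaves remain before step $i$. Two of them are in the same class, so $s_i\le t_{2i-1}$.
\end{proof}

\begin{lemma}[Eigenvalues and node ages]\label{lem:eigen}
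Let $\beta<\beta'$ and $R(t)=f_{\beta'}(t)/f_\beta(t)$. Then $R$ is non-increasing, and the eigenvalues $\nu_1\ge\dots\ge\nu_m$ of $\Sigma(\beta,1)^{-1}\Sigma(\beta',1)$ satisfy
\[
\nu_i\le R(t_i)\quad(i\le m),\qquad \nu_i\ge R(t_{2i-1})\quad(2i-1\le m).
\]
\end{lemma}

\begin{proof}
By continuity assume $\beta'<\infty$. The ratio $w_{\beta'}/w_\beta$ is decreasing, and $R(t)$ is its $w_\beta$-weighted average over $[0,t]$. So $R$ is decreasing, and $w_{\beta'}(s)\le R(t)w_\beta(s)$ for $s\ge t$. We apply the Courant--Fischer theorem to the quotient $\ba^\top V_{\beta'}\ba/\ba^\top V_\beta\ba$ on $\one^\perp$.

The relation $d<2t_i$ has at least $n-i+1$ classes. Choose one leaf in each. The vectors $\ba\perp\one$ supported on the chosen leaves form a space of dimension at least $m-i+1$. For such vectors, $q_\ba(s)=|\ba|^2$ when $s<t_i$. Hence, by \eqref{eq:integral},
\[
\ba^\top V_{\beta'}\ba=f_{\beta'}(t_i)|\ba|^2+\int_{t_i}^\infty w_{\beta'}q_\ba\le R(t_i)\,\ba^\top V_\beta\ba .
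\]
This is the upper bound. On the span of the first $i$ differences of Lemma~\ref{lem:pairs} both forms are diagonal, so the quotient is at least $\min_{j\le i}R(s_j)\ge R(t_{2i-1})$. This is the lower bound.
\end{proof}

\subsection{The size of the covariance family}

For positive definite matrices let $\delta(S,S')=\|\log(S^{-1/2}S'S^{-1/2})\|$. This is a metric, it is invariant under congruence, and
\begin{equation}\label{eq:emi}
\delta(S,S')\ge\|\log S-\log S'\|;
\end{equation}
see \cite[Section 6.1]{Bhatia}. It is immediate that $S\preceq e^{\delta(S,S')}S'$ and that $\delta(S,e^uS)=\sqrt m\,|u|$.

We normalize the covariances at the median age. Let
\[
m_0=\lceil m/2\rceil,\qquad \tau=t_{m_0},\qquad U_\beta=\Sigma(\beta,1)/f_\beta(\tau).
\]
For $\beta<\beta'$, let $\lambda_1\ge\dots\ge\lambda_m$ be the logarithms of the eigenvalues of $U_\beta^{-1}U_{\beta'}$, and let $y_i(\beta,\beta')=\log(R(t_i)/R(\tau))$. By Lemma~\ref{lem:eigen},
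\begin{equation}\label{eq:sandwich}
y_1\ge\dots\ge y_{m_0}=0\ge\dots\ge y_m,\qquad \lambda_i\le y_i,\qquad \lambda_i\ge y_{2i-1}\ \ (2i-1\le m).
\end{equation}

\begin{lemma}[Separating the scale]\label{lem:scale}
For all $\beta,\beta'$ and all real $u,u'$,
\[
\delta(e^uU_\beta,e^{u'}U_{\beta'})\ge\tfrac12\sqrt m\,|u-u'| .
\]
\end{lemma}

\begin{proof}
We may assume $\beta<\beta'$. The squared distance is $\sum_i(\lambda_i+u'-u)^2$. By \eqref{eq:sandwich}, at least $\lceil m_0/2\rceil\ge m/4$ of the $\lambda_i$ are nonnegative and at least $m/2$ are nonpositive. So at least $m/4$ terms are at least $(u'-u)^2$.
\end{proof}

The next lemma is the key estimate. It says that $\cM$ has bounded dimension at all scales, whatever the tree.

\begin{lemma}[Packing bound]\label{lem:packing}
Let $0<\epsilon\le D$. A subset of $\cM$ whose pairwise $\delta$-distances lie in $[\epsilon,D]$ has at most $C(D/\epsilon)^7$ elements.
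\end{lemma}

\begin{proof}
Write $d(\beta,\beta')=\delta(U_\beta,U_{\beta'})$. For $\beta<\beta'$ put $\zeta(\beta,\beta')^2=\sum_{i\le m_0}y_i(\beta,\beta')^2$. For $i\le m_0$, the $y_i$ are nonnegative and additive over adjacent intervals. So $\zeta^2$ is superadditive over adjacent intervals. By \eqref{eq:sandwich},
\begin{equation}\label{eq:zeta}
\sum_i(\lambda_i\vee0)^2\le\zeta(\beta,\beta')^2\le2\sum_{i:\,2i-1\le m_0}y_{2i-1}^2\le2\,d(\beta,\beta')^2 .
\end{equation}

Let $\beta<\beta'<\beta''$ have pairwise $d$-distances at most $D$. Set
\[
P=-\log\big(U_{\beta'}^{-1/2}U_\beta U_{\beta'}^{-1/2}\big),\qquad
Q=\log\big(U_{\beta'}^{-1/2}U_{\beta''}U_{\beta'}^{-1/2}\big).
\]
The eigenvalues of $P$ are the $\lambda_i$ of the pair $(\beta,\beta')$, and those of $Q$ are the $\lambda_i$ of $(\beta',\beta'')$. Write $P=P_+-P_-$ and $Q=Q_+-Q_-$ for the positive and negative parts. By \eqref{eq:zeta}, both $\|P_+\|$ and $\|Q_+\|$ are at most $\zeta(\beta,\beta'')$. The trace of a product of two positive semidefinite matrices is nonnegative, so
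\[
\tr(PQ)\ge-\tr(P_+Q_-)-\tr(P_-Q_+)\ge-2D\,\zeta(\beta,\beta'').
\]
Congruence invariance and \eqref{eq:emi} give $d(\beta,\beta'')\ge\|P+Q\|$. Hence
\begin{equation}\label{eq:three}
d(\beta,\beta'')^2\ge d(\beta,\beta')^2+d(\beta',\beta'')^2-4D\,\zeta(\beta,\beta'').
\end{equation}

Now let $\beta_1<\dots<\beta_p$ have pairwise $d$-distances in $[\epsilon,D]$. Going from left to right, cut the list into maximal runs whose first and last elements have $\zeta\le\epsilon^2/(8D)$. The first elements of consecutive runs have $\zeta>\epsilon^2/(8D)$, while $\zeta(\beta_1,\beta_p)^2\le2D^2$ by \eqref{eq:zeta}. By superadditivity there are at most $1+128(D/\epsilon)^4$ runs. Within a run, \eqref{eq:three} shows that the squared $d$-distance from the first element increases by at least $\epsilon^2/2$ at each step. So a run has at most $1+2(D/\epsilon)^2$ elements, and $p\le C(D/\epsilon)^6$.

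Finally, write each element of the given subset of $\cM$ as $e^uU_\beta$. By Lemma~\ref{lem:scale}, the values of $u$ lie in an interval of length $2D/\sqrt m$. Cover it with at most $5D/\epsilon$ intervals of length $\epsilon/(2\sqrt m)$. For elements with $u$ in one of these, the triangle inequality puts the pairwise distances of the $U_\beta$ in $[\epsilon/2,2D]$. The previous paragraph completes the proof.
\end{proof}

\subsection{A uniform change of measure}

We use the following form of Dudley's bound \cite[Corollary 2.2.5]{VW}. For $p\in\{1,2\}$ let $\|X\|_{\psi_p}=\inf\{a>0:\EE e^{|X/a|^p}\le2\}$. If a separable process satisfies $\|X_s-X_t\|_{\psi_p}\le\varrho(s,t)$ for a semimetric $\varrho$ with packing numbers $\mathcal P(\epsilon)$, then
\begin{equation}\label{eq:dudley}
\Big\|\sup_{s,t}|X_s-X_t|\Big\|_{\psi_p}\le C\int_0^{\mathrm{diam}}\big[\log(1+\mathcal P(\epsilon))\big]^{1/p}d\epsilon .
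\end{equation}
The processes below are continuous in a finite-dimensional index, so all suprema may be taken over countable sets.

Let $r\in(0,1]$ be a universal constant, chosen in the next proof. Let $(\Sigma_j)_j$ be a maximal subset of $\cM$ with pairwise distances at least $r$. The balls $B_j=\{\Sigma\in\cM:\delta(\Sigma,\Sigma_j)\le r\}$ cover $\cM$. Put $\delta_j=\delta(\Sigma_*,\Sigma_j)$ and $p_j=p_{\Sigma_j}$, and let $\PP_j$ denote the law $\bZ\sim\cN(0,\Sigma_j)$.

\begin{lemma}[Change of measure]\label{lem:change}
For every $\eta>0$ and all events $E_j$ determined by $\bZ$,
\begin{equation}\label{eq:change}
\PP\Big[\bigcup_j\Big(E_j\cap\Big\{\sup_{\Sigma\in B_j}p_\Sigma(\bZ)\ge\eta\,p_*(\bZ)\Big\}\Big)\Big]
\le C\eta^{-1/2}\sup_j\Big(e^{-\delta_j/16}\,\PP_j[E_j]^{1/8}\Big).
\end{equation}
In particular, for $D\ge0$,
\begin{equation}\label{eq:localize}
\PP\big[\exists\,\Sigma\in\cM:\ \delta(\Sigma_*,\Sigma)\ge D,\ p_\Sigma(\bZ)\ge\eta\,p_*(\bZ)\big]\le C\eta^{-1/2}e^{-D/16}.
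\end{equation}
\end{lemma}

\begin{proof}
Let $\xi_j=\sup_{\Sigma\in B_j}p_\Sigma/p_j$. We first show that $\EE_j\xi_j^4\le2$. After a linear change of variables, $\Sigma_j=I$. With $G_\Sigma=\Sigma^{-1}-I$, the inequality $\log\det(I+G_\Sigma)\le\tr\,G_\Sigma$ gives
\[
\log\frac{p_\Sigma(\bZ)}{p_j(\bZ)}\le X_\Sigma:=\tfrac12\big(\tr\,G_\Sigma-\bZ^\top G_\Sigma\bZ\big),\qquad X_I=0 .
\]
For $\Sigma,\Sigma'\in B_j$ we have $\Sigma^{-1}\preceq eI$ and $\delta(\Sigma,\Sigma')\le2$. Hence
\[
\|G_\Sigma-G_{\Sigma'}\|\le e\,\big\|I-\Sigma^{1/2}(\Sigma')^{-1}\Sigma^{1/2}\big\|\le e^3\delta(\Sigma,\Sigma').
\]
A centered quadratic form in a standard Gaussian vector has $\psi_1$-norm at most $C$ times the Frobenius norm of its matrix. So \eqref{eq:dudley} and Lemma~\ref{lem:packing} give
\[
\Big\|\sup_{\Sigma\in B_j}|X_\Sigma|\Big\|_{\psi_1}\le C\int_0^{2r}\log\big(1+C(r/\epsilon)^7\big)\,d\epsilon\le Cr .
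\]
Choose $r$ so that the right side is at most $1/4$. Then $\EE_j\xi_j^4\le2$.

Next consider the affinity $\rho_j=\int\sqrt{p_*p_j}$. If $l_1,\dots,l_m$ are the logarithms of the eigenvalues of $\Sigma_*^{-1}\Sigma_j$, then $\rho_j=\prod_i\cosh(l_i/2)^{-1/2}$. The function $u\mapsto\log\cosh\sqrt u$ is concave and vanishes at $0$, so it is subadditive. Thus $\rho_j\le\cosh(\delta_j/2)^{-1/2}\le\sqrt2\,e^{-\delta_j/4}$.

By the inequalities of Markov and H\"older, the $j$th event in \eqref{eq:change} has probability at most
\begin{align*}
\eta^{-1/2}\int_{E_j}\sqrt{p_*p_j\xi_j}
&=\eta^{-1/2}\int\big(\sqrt{p_*p_j}\big)^{1/2}\,p_*^{1/4}\,(p_j\xi_j^4)^{1/8}\,(p_j1_{E_j})^{1/8}\\
&\le C\eta^{-1/2}e^{-\delta_j/8}\,\PP_j[E_j]^{1/8}.
\end{align*}
By Lemma~\ref{lem:packing}, at most $C(1+D)^7$ indices have $\delta_j\le D$. So $\sum_je^{-\delta_j/16}\le C$, and summing over $j$ proves \eqref{eq:change}. For \eqref{eq:localize}, let $E_j$ be the whole space if $\delta_j\ge D-1$, and empty otherwise.
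\end{proof}

\begin{lemma}[Maximal inequality]\label{lem:max}
Let $\alpha\in F\subseteq(0,\infty]$, with $\sup_Fv-\inf_Fv\le W$. Let $\bZ\sim\cN(0,\Sigma)$, where $\Sigma\preceq a\,\Sigma(\beta,1)$ for every $\beta\in F$, except possibly the smallest element of $F$. Then for $x>0$,
\[
\PP\Big[\sup_{\beta\in F}|\Delta_\beta|\ge x\Big]\le2\exp\Big(-\frac{cx^2}{aW}\Big).
\]
\end{lemma}

\begin{proof}
For $\beta<\beta'$ in $F$, the hypothesis at $\beta'$ and \eqref{eq:increment} give $\var[\Delta_\beta-\Delta_{\beta'}]\le a(v(\beta)-v(\beta'))$. The semimetric $(a|v(\beta)-v(\beta')|)^{1/2}$ has diameter at most $\sqrt{aW}$ and packing numbers at most $1+aW/\epsilon^2$. Since $\Delta_\alpha=0$, \eqref{eq:dudley} bounds the $\psi_2$-norm of the supremum by $C\sqrt{aW}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:joint}}

\begin{proof}
Independence was shown in Section~\ref{sec:contrasts}, and the bounds on $\ell$ follow from Lemma~\ref{lem:mono}. Write $v=v(\alpha)$. It suffices to prove that, for $M$ larger than a universal constant,
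\begin{equation}\label{eq:goal}
\PP\big[|\Delta_{\hat\alpha}|\ge M^6\sqrt{v\ell}\,\big]\le CM^{-1/64}.
\end{equation}
We split the event into three parts.

\emph{Case 1: $\hat\alpha\ge\alpha$ and $\hat\gamma>M$.}
We have $\hat\Sigma=\hat\gamma f_{\hat\alpha}(\tau)U_{\hat\alpha}$ and $\Sigma_*=f_\alpha(\tau)U_\alpha$, with $f_{\hat\alpha}(\tau)\ge f_\alpha(\tau)$. So Lemma~\ref{lem:scale} gives $\delta(\Sigma_*,\hat\Sigma)\ge\frac12\sqrt m\log M$. The right side of \eqref{eq:basic} is at least $n^{-1/2}$. By \eqref{eq:localize}, this case has probability at most
\[
Cn^{1/4}M^{-\sqrt m/32}\le C\big(n^{1/4}2^{-\sqrt m/64}\big)M^{-1/64}\le CM^{-1/64}.
\]

\emph{Case 2: $\hat\alpha\ge\alpha$ and $\hat\gamma\le M$.}
For $i\ge0$ let $g_i=2^{-i}M$, and define
\begin{align*}
F_{ij}&=\{\alpha\}\cup\{\beta\ge\alpha:\ \Sigma(\beta,g)\in B_j\text{ for some }g\le g_i\},\\
E_{ij}&=\Big\{\sup_{\beta\in F_{ij}}|\Delta_\beta|\ge M\sqrt{v\ell}\Big\}.
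\end{align*}
For $\beta\in F_{ij}\setminus\{\alpha\}$ we have $\Sigma_j\preceq e\,g_i\,\Sigma(\beta,1)$. Lemma~\ref{lem:max} with $W=v$ gives
\[
\PP_j[E_{ij}]\le2\exp(-cM2^i\ell).
\]
Suppose that $g_i/2<\hat\gamma\le g_i$ and $|\Delta_{\hat\alpha}|\ge M\sqrt{v\ell}$, and choose $j$ with $\hat\Sigma\in B_j$. Then $E_{ij}$ occurs. Since $v(\hat\alpha)/v\ge v(\bar\alpha)/v\ge e^{-\ell}$, the right side of \eqref{eq:basic} is at least $(2^{i+1}e^\ell)^{-1/2}$. Apply \eqref{eq:change} for each $i$ and sum. As $\ell\ge1$ and $M$ is large, this case contributes at most
\[
C\sum_{i\ge0}2^{i/4}e^{\ell/4}\exp(-cM2^i\ell)\le Ce^{-cM}.
\]

\emph{Case 3: $\hat\alpha<\alpha$.}
Restrict the maximum in \eqref{eq:gamma} to the span of the $q=\lfloor n/2\rfloor\ge n/3$ differences of Lemma~\ref{lem:pairs}. For $\beta\le\alpha$ we have $f_\beta\le f_\alpha$. So $n\hat\gamma$ is at least the sum of the squares of these differences, each divided by its true variance. This sum is $\chi^2_q$, and by the Chernoff bound
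\[
\PP[\hat\alpha<\alpha,\ \hat\gamma<1/M]\le\PP[\chi_q^2\le3q/M]\le(3e/M)^{q/2}\le CM^{-1/2}.
\]
Assume then that $\hat\gamma\ge1/M$. Since $v(\hat\alpha)\ge v$, the right side of \eqref{eq:basic} is at least $M^{-1/2}$. Apply \eqref{eq:localize} with $(\eta,D)=(M^{-1/2},8\log M)$ and with $(\eta,D)=(M^{1/2},0)$. Outside an event of probability $CM^{-1/4}$, we get
\[
\delta(\Sigma_*,\hat\Sigma)\le8\log M,\qquad p_{\hat\Sigma}(\bZ)\le M^{1/2}p_*(\bZ).
\]
The second inequality and \eqref{eq:basic} give $\hat\gamma v(\hat\alpha)\le Mv$. Hence $\hat\gamma\le M$ and $v(\hat\alpha)\le M^2v$. The first gives $\Sigma_*\preceq M^8\hat\Sigma$. So $\hat\alpha$ lies in the deterministic set
\[
F=\{\beta\le\alpha:\ v(\beta)\le M^2v,\ \ \Sigma_*\preceq M^9\,\Sigma(\beta,1)\},
\]
which contains $\alpha$. By Lemma~\ref{lem:max}, $\PP[\sup_F|\Delta_\beta|\ge M^6\sqrt v\,]\le2e^{-cM}$.

Adding the three contributions proves \eqref{eq:goal}.
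\end{proof}

\subsection{Phase transition and consistency}

A centered normal law gives more mass to a centered interval than to any translate of it. So the independence in Theorem~\ref{thm:joint} implies
\begin{equation}\label{eq:anderson}
\PP[|\hat\mu-\mu|\le x]\le\PP[|\hat\mu_\alpha-\mu|\le x]\qquad\text{for all }x>0 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $\hat\mu_\alpha$ is normal and unbiased, (a) holds exactly when $n_kv_k(\alpha)$ is bounded. By \eqref{eq:oracle} this is equivalent to (c). If $n_kv_k(\alpha)$ is bounded then so is $\ell$, and Theorem~\ref{thm:joint} gives (b). Conversely, (b) implies (a) by \eqref{eq:anderson}.

If $\rbr<2\alpha$, choose $\Lambda\in(\rbr,2\alpha)$. As $K_k$ is non-decreasing, $\inf_kK_k(\Lambda)/n_k>0$. Then $n_kv_k(\alpha)$ is bounded by \eqref{eq:offcritical}. If $\rbr>2\alpha$, then $n_kv_k(\alpha)\ge n_k/K_k(2\alpha)$ is unbounded.
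\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:consistency}]
If $v_k(\alpha)\to0$, then $v_k(\alpha)\ell\to0$ by the last bound in Theorem~\ref{thm:joint}, so $\hat\mu$ is consistent. The converse follows from \eqref{eq:anderson}.
\end{proof}

\subsection{Proofs for special cases}

\begin{proof}[Proof of Proposition~\ref{prop:efficient}]
Apply \eqref{eq:gamma} to the difference of two leaves at distance at least $2c_2$. This shows that $\hat\gamma\ge n^{-3}$ with probability tending to one, in which case the right side of \eqref{eq:basic} is at least $n^{-2}$. By \eqref{eq:localize}, $\delta(\Sigma_*,\hat\Sigma)\le32\log n$ with probability tending to one.

Let $\phi(\beta)=\log(f_\beta(c_1)/f_\beta(c_2))$, which has a positive derivative on $(0,\infty)$. In Lemma~\ref{lem:eigen}, at least $\kappa n/2$ eigenvalues are at least $R(c_1)$, and at least $\kappa n$ are at most $R(c_2)$. Also $\log(R(c_1)/R(c_2))=\phi(\beta')-\phi(\beta)$. Whatever the scale $\hat\gamma$, it follows that
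\[
\delta(\Sigma_*,\hat\Sigma)^2\ge\frac{\kappa n}8\big(\phi(\hat\alpha)-\phi(\alpha)\big)^2 .
\]
So, with probability tending to one, $\hat\alpha$ lies in $F=[\alpha-n^{-1/3},\alpha+n^{-1/3}]$.

For $\beta<\beta'$ in $F$, Lemma~\ref{lem:mono} gives $1\ge v(\beta')/v(\beta)\ge n^{1-\beta'/\beta}$. Hence $\sup_Fv-\inf_Fv=o(v(\alpha))$.

Let $s_0=(\log n)/(2\alpha)$. By Cauchy--Schwarz, $q_\ba(s')\le nq_\ba(s)$ whenever $s\le s'$. Therefore
\[
\int_{s_0}^\infty w_\alpha q_\ba\le\min_{s\le s_0}q_\ba(s)\le2\int_0^{s_0}w_\alpha q_\ba .
\]
Since $w_\alpha(s)/w_\beta(s)\to1$ uniformly for $s\le s_0$ and $\beta\in F$, we get $V_\alpha\preceq4V_\beta$ on $F$ for large $k$. Lemma~\ref{lem:max} now gives $\Delta_{\hat\alpha}=o_p(\sqrt{v(\alpha)})$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:yule}]
The number $n(u)$ of lineages at time $u$ is geometric with mean $e^{\lambda u}$, and $e^{-\lambda u}n(u)$ converges almost surely to a standard exponential variable $W$ \cite[Chapter III]{AN}. In particular, the fraction of node ages above $s$ tends to $e^{-\lambda s}$, so Proposition~\ref{prop:efficient} applies.

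For a point $x$ at time $u$, let $W_x$ be the same limit for the subtree of $x$. The masses $e^{-\lambda u}W_x/W$ form a unit flow, and so define a probability vector $\ba$ on the leaves of each $\tree_k$. Given the tree up to time $u$, the $W_x$ are independent standard exponentials. By Chebyshev's inequality,
\[
\PP\Big[\sum_xW_x^2>3n(u)\Big]\le20\,\EE[1/n(u)]=O(ue^{-\lambda u}).
\]
The sum of the squared masses is non-increasing in $u$. By Borel--Cantelli along integer times, it is almost surely $O(e^{-\lambda u})$. Thus $q_\ba(s)=O(e^{-\lambda(T_k-s)})$ for $s\le T_k$. Conversely, every probability vector has $q(s)\ge1/n(T_k-s)$. By \eqref{eq:integral}, almost surely and for all $\alpha$,
\[
v_k(\alpha)=\Theta\Big(\int_0^\infty w_\alpha(s)\min\{1,e^{-\lambda(T_k-s)}\}\,ds\Big).
\]
Since $n_k=\Theta(e^{\lambda T_k})$, this gives the three orders. Theorem~\ref{thm:main} then forces $\rbr=\lambda$.
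\end{proof}

\section{The price of not knowing $\alpha$}\label{sec:price}

We keep the normalization $\mu=0$, $\gamma=1$. This loses nothing, because the estimator below is equivariant and the hypothesis in part 2(b) is preserved by shifts and rescalings.

\subsection{An adaptive estimator}

If $n<48$, let $\tilde\mu$ be the sample mean. Otherwise put $v_j=2^{j-1}/n$, and let $J$ be the largest $j$ with $jv_j\le1/48$. By Lemma~\ref{lem:mono} there are $\infty=\beta_1>\dots>\beta_J$ with $v(\beta_j)=v_j$. Let
\[
X_j=\hat\mu_{\beta_j},\qquad \bth=\bth_{\beta_J},\qquad S=\sum_i\theta_i(Y_i-X_J)^2 .
\]
Following Lepski's rule, set $\tilde\mu=X_{\hat\jmath}$, where
\[
\hat\jmath=\min\big\{j\le J:\ (X_j-X_l)^2\le96\,S\,l\,v_l\ \text{ for all }j<l\le J\big\}.
\]

\begin{proof}[Proof of Theorem~\ref{thm:price}, part 1]
Write $v=v(\alpha)$. If $n<48$, the risk is at most $1\le48v$. So assume $n\ge48$, and note that $\EE S\le1$.

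Suppose first that $\beta_J>\alpha$. Then $v\ge v_J$, and $Jv_J>1/192$ by the maximality of $J$. So $v(1+\log(nv))\ge c$. On the other hand, $\EE\tilde\mu^2\le2\EE X_J^2+192Jv_J\le6$.

Otherwise, let $j_*\ge2$ be the least $j$ with $\beta_j\le\alpha$. Then $v_{j_*}\le2v$ and $j_*\le2+\log_2(nv)$. By \eqref{eq:increment}, $\var[X_l]\le v_l$ for all $l\ge j_*$. The definition of $\hat\jmath$ gives
\[
\EE[\tilde\mu^2;\ \hat\jmath\le j_*]\le2v_{j_*}+192j_*v_{j_*}\le Cv(1+\log(nv)).
\]

We next bound $S=\sum_i\theta_iY_i^2-X_J^2$ from below. The first term has the law of $\sum_ia_i\varepsilon_i^2$, with independent standard normal $\varepsilon_i$, where $a_i\ge0$, $\sum_ia_i=1$ and
$\sum_ia_i^2=\sum_{i,i'}\theta_i\theta_{i'}e^{-2\alpha d_{ii'}}\le v_J$.
Its Laplace transform at $u>0$ is at most $\exp(-u+u^2v_J)$. Taking $u=1/(4v_J)$ shows that it is below $1/2$ with probability at most $e^{-1/(16v_J)}$. Also $\PP[X_J^2>1/4]\le2e^{-1/(8v_J)}$. Hence $\PP[S<1/4]\le3e^{-3J}$.

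If $\hat\jmath=j>j_*$, then the index $j-1$ was rejected. For $l\ge j$ we have $\var[X_{j-1}-X_l]\le4v_l$, so
\[
\PP[\hat\jmath=j]\le3e^{-3J}+\sum_{l=j}^J\PP\big[(X_{j-1}-X_l)^2>24\,l\,v_l\big]\le Ce^{-3j}.
\]
By Cauchy--Schwarz, $\EE[\tilde\mu^2;\ \hat\jmath>j_*]\le C\sum_jv_je^{-3j/2}\le C/n\le Cv$.
\end{proof}

\subsection{Lower bounds}

Consider a tree of height $k$ with two groups of leaves. The first has $k$ leaves attached directly to the root. The second has $k'$ leaves attached to a child of the root of age $s<k$. Let $\bar Y_1,\bar Y_2$ be the group means, let $D=\bar Y_2-\bar Y_1$, and let $S_1,S_2$ be the within-group sums of squares. Put
\[
a_\beta=\frac{f_\beta(k)}k,\qquad b_\beta=e^{-2\beta s}-e^{-2\beta k}+\frac{f_\beta(s)}{k'} .
\]
Under parameters $(\beta,g)$, orthonormal contrasts within the two groups have variances $gf_\beta(k)$ and $gf_\beta(s)$, and $D$ has variance $g(a_\beta+b_\beta)$. All of these are independent. By symmetry $\bth_\beta$ is constant on each group, and minimizing the variance gives
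\begin{equation}\label{eq:twogroups}
\hat\mu_\beta=\bar Y_1+\frac{a_\beta}{a_\beta+b_\beta}D,\qquad v(\beta)=e^{-2\beta k}+\frac{a_\beta b_\beta}{a_\beta+b_\beta}.
\end{equation}
If $b_\beta\ge a_\beta$, then $v(\beta)\ge1/(2k)$. Moreover $\hat\gamma_\beta\ge S_2/n$ for all $\beta$, and $\sup_\cM p_\Sigma(\bZ)/p_*(\bZ)=O_p(1)$ by \eqref{eq:localize}. So, whenever $S_2/n$ converges in probability to a positive constant,
\begin{equation}\label{eq:safe}
\sup_{\beta:\,b_\beta\ge a_\beta}\cL(\beta,\hat\gamma_\beta)=O_p(\sqrt k).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:price}, part 2]
Write $\omega=\omega_k$ and $L=\log\omega$. For large $k$, take $k'=\omega k$ and define $s$ by $e^{-2\alpha s}=L/k$. Since $\omega L^2/k\to0$,
\[
a_\alpha\sim a_{2\alpha}\sim v(\alpha)\sim\frac1k,\qquad b_\alpha\sim\frac Lk,\qquad b_{2\alpha}\sim v(2\alpha)\sim\frac1{\omega k}\sim\frac1n .
\]
Also $S_2/n\to1$ in probability. The laws of the within-group contrasts at strengths $\alpha$ and $2\alpha$ have squared Hellinger distance $O(ke^{-4\alpha k}+\omega L^2/k)\to0$. So their likelihood ratio tends to $1$ in probability.

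Let $h=\frac14\sqrt{L/k}$. Let $G$ be the event that this ratio (of $2\alpha$ against $\alpha$) is at least $1/2$, that $|\bar Y_1|\le h/8$, and that $5h/4\le D\le7h/4$. We have $\bar Y_1=o_p(h)$, and $D/(4h)$ is asymptotically standard normal. Hence $\PP[G]$ has a positive limit. The variance of $D$ is smaller at $2\alpha$ than at $\alpha$, so on $G$, for large $k$,
\begin{equation}\label{eq:lr}
\frac{p_{\Sigma(2\alpha,1)}(\bZ)}{p_*(\bZ)}\ge\frac12\exp\Big(-\frac{D^2}{2(a_{2\alpha}+b_{2\alpha})}\Big)\ge\frac12e^{-2kh^2}=\frac12\omega^{-1/8}.
\end{equation}

(a) On $G$, \eqref{eq:lr} gives $\cL(2\alpha,1)\ge c\,\omega^{3/8}\sqrt k$. Compare this with \eqref{eq:safe}. On $G$, outside an event of vanishing probability, we must have $a_{\hat\alpha}>b_{\hat\alpha}$. Then \eqref{eq:twogroups} gives $\hat\mu\ge\bar Y_1+D/2\ge h/2$.

(b) Let $\mathbb Q$ be the law of $\bY$ when the strength is $2\alpha$ and the optimum is uniform on $[h,2h]$. By the hypothesis and Markov's inequality,
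\[
\mathbb Q[|\tilde\mu_k|<h/2]=O\big(h^{-2}\sqrt\omega\,v(2\alpha)\big)=O(\omega^{-1/2}).
\]
On $G$, for large $k$, \eqref{eq:twogroups} gives $\hat\mu_{2\alpha}\in[h,2h]$. Since $h^2/v(2\alpha)\to\infty$, integrating \eqref{eq:factor} over the optimum shows that the density of $\mathbb Q$ on $G$ is at least $p_{\Sigma(2\alpha,1)}(\bZ)/(3h\sqrt n)$. The density of $\PP$ is at most $p_*(\bZ)/\sqrt{nv(\alpha)}$. By \eqref{eq:lr}, $d\PP/d\mathbb Q=O(\omega^{1/8}\sqrt L)$ on $G$. Therefore
\[
\PP\big[G\cap\{|\tilde\mu_k|<h/2\}\big]=O(\omega^{-3/8}\sqrt L)\to0 ,
\]
and $\EE\tilde\mu_k^2\ge(\PP[G]-o(1))h^2/4=\Omega(v(\alpha)\log\omega)$.
\end{proof}

\begin{example}[Inconsistency of the unconstrained MLE]\label{ex:inconsistent}
Take $s=1$ and $k'=\lceil e^{k^2}\rceil$, and suppose $\infty\in A$. The oracle MLE is consistent, since $v(\alpha)\le e^{-2\alpha k}+1/k$. Let $g=f_\alpha(1)$, which is the limit of $S_2/n$. Under $(\infty,g)$, the contrasts within the second group have their true law, while the contrasts within the first group and $D$ have smaller variances than their true ones. Hence
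\[
\cL(\infty,g)\ge\sqrt n\,\exp\Big(-\frac{S_1+kD^2}{2g}\Big)\ge\exp\big(k^2/2-O_p(k)\big).
\]
By \eqref{eq:safe}, $a_{\hat\alpha}>b_{\hat\alpha}$ with probability tending to one, and then $|\hat\mu-\bar Y_1|\ge|D|/2$. But $\bar Y_1\to\mu$ in probability, while $D$ converges in law to $\cN(0,e^{-2\alpha})$. So $\hat\mu$ is not consistent.
\end{example}

\end{document}
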